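# Virtual Atoms versus Lattice Sites: Exact Identities of the Pair Virial Stress at Arbitrarily Small Strain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified DPK network of Hu, Yang and Yuan writes the first Piola-Kirchhoff stress as a pair sum over trainable virtual atoms. We ask whether, on a small enough range of strains, the sites of the crystal could do the same job with a suitable pair potential. In general they cannot. For a homogeneously deformed crystal whose atoms have rational fractional coordinates, every nonempty open set of deformation gradients contains finitely many points at which the stresses satisfy one linear identity for all pair potentials. The identity follows neither from material symmetry nor from the Cauchy relations. Its source is a linear dependence among the indicator functions of lattices that are arbitrarily close to one another, which we establish in dimensions two and three. Consequently, a network with one weight vector can have a stress that no lattice pair potential approximates better than zero does. Near a generic deformation, we also determine exactly which simplified DPK stresses are limits of lattice pair stresses.

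**AMS subject classifications:** 74B20, 74A25, 11H06, 41A63, 68T07

**Key words:** Piola-Kirchhoff stress, virial stress, virtual atoms, Cauchy-Born rule, lattice sums.

## 1 Introduction

At zero temperature, the Cauchy-Born rule turns an interatomic potential into a constitutive relation $P(F)$, given by the virial formula [2]. Some properties of this relation do not depend on the potential. One is frame-indifference, and another is material symmetry,

$$P(F)=P(FH)H^T. \tag{1.1}$$

Ericksen [3] and Pitteri [4] showed that on a small range of strains the infinite symmetry group of a lattice acts only through the point group $G_p$. For pair potentials there are also the Cauchy relations among the elastic constants [5–7].

Hu, Yang and Yuan [1] built frame-indifference and $G_p$ into a neural network. Their simplified DPK is a pair virial sum in which trainable vectors, called virtual atoms, replace the lattice vectors. They introduce these vectors to make the sum shorter. Do they also change what the sum can represent? We ask:

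> *On a small range of strains, can every simplified DPK stress be approximated by a pair potential acting between the actual sites of the crystal?*

There are good reasons to expect so. Both models satisfy the symmetries above and the Cauchy relations. Along uniform dilations, lattice inversion reproduces any sufficiently decaying energy curve by a pair potential [8, 9]. Lattice directions are dense, so ridge function theory [10] would give a positive answer if each direction carried its own potential. At a generic deformation, a single pair potential can even match all derivatives of a smooth simplified DPK stress up to any prescribed order (Remark 2.1).

The answer is nevertheless negative, because the lattice imposes many-term analogues of (1.1),

$$\sum_{j=1}^n c_j\,P(FA_j)A_j^T=0, \tag{1.2}$$

with all $A_j$ arbitrarily close to the identity. At large strain such relations are classical. For a planar lattice $L$ and a prime $p$, the sublattices $L'$ of index $p$ satisfy Hecke's relation

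$$\sum_{L'}\mathbf 1_{L'}=\mathbf 1_L+p\,\mathbf 1_{pL}, \tag{1.3}$$

which underlies the isospectral unions of tori of Doyle and Rossetti [11] and Parzanchevski [12]. But (1.3) contains a dilation by $p\ge2$. We know of no earlier relation among lattices that are all close to one another. Our results are the following.

- For pair potentials on a crystal with rational atomic coordinates, identities (1.2) exist at arbitrarily small strain, already among plane strains (Theorem 2.1).
- Among general strains of size $\epsilon$, our lattice relations can be made to have at most $\epsilon^{-O(\log\log(1/\epsilon))}$ terms, and they need at least a constant times $1/\epsilon$ terms (Theorem 2.2).
- Virtual atoms obey no such identity. On every open set, the best lattice approximation of a suitable network has relative error one (Theorems 2.3 and 2.4).
- Near a generic deformation, a simplified DPK stress is a limit of lattice pair stresses if and only if its radial profile is locally polynomial on every line that is not a lattice row (Theorem 2.5).

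Section 2 defines the two models and gives these theorems. Section 3 applies them to $\alpha$-Fe, NiAl and flat tori, and Section 4 concludes. Theorem 2.2 is proved in the appendix.

## 2 Identities that separate the two models

Deformation gradients $F$ have positive determinant. We write $C=F^TF$ and $C[x]=x^TCx=|Fx|^2$, and we denote the Kirchhoff stress by $\tau(F)=P(F)F^T$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_*$. We fix a lattice $\mathcal L\subset\mathbb R^3$ and a finite group $G_p\subset O(3)$.

### 2.1 Lattice sites and virtual atoms

**Definition 2.1** (Pair virial stress). For an integer $q\geq1$, let $\mathcal V_q$ be the set of stresses

$$P(F)=F\sum_{x\in\mathcal L\setminus\{0\}}g_x(|Fx|)\,x\otimes x, \tag{2.1}$$

where $g_x$ is continuous on $(0,\infty)$, vanishes for large arguments, and depends only on the class of $x$ in $\mathcal L/q\mathcal L$.

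Consider a periodic crystal whose atoms have fractional coordinates with common denominator $q$, and call its period lattice $q\mathcal L$. If all atoms follow the deformation, the virial stress of any finite-range $C^1$ pair potentials between its species lies in $\mathcal V_q$. No common bound on the range is imposed. Absolutely convergent sums of infinite range are pointwise limits of (2.1), so our results on limits cover them too.

**Definition 2.2** (Simplified DPK [1, Definition 2.3]). Let $w_1,\dots,w_N$ be nonzero weight vectors, and let the virtual atoms $\tilde w_1,\dots,\tilde w_M$ be their images under $G_p$. For a continuous function $\tilde g$, the simplified DPK stress is

$$P(F)=F\sum_{i=1}^M\tilde g(|F\tilde w_i|)\,\tilde w_i\otimes\tilde w_i. \tag{2.2}$$

In [1], $\tilde g$ is a ReLU network, that is, a continuous piecewise linear function with finitely many pieces.

**Definition 2.3** (Balanced family). Let $A_1=I,A_2,\dots,A_n$ be distinct matrices with positive determinant, and let $c_1,\dots,c_n$ be nonzero integers. They form a *$q$-balanced family* for $\mathcal L$ if

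$$\sum_{j=1}^n c_j\mathbf 1_{A_j\Lambda}=0\quad\text{on }\mathbb R^3 \tag{2.3}$$

for every coset $\Lambda$ of $q\mathcal L$ in $\mathcal L$. The *radius* of the family is $\max_j\|A_j-I\|$.

**Lemma 2.1.** *Let $(A_j,c_j)$ be $q$-balanced, and let $P$ be a pointwise limit on a set $\Omega$ of elements of $\mathcal V_q$. Whenever all $FA_j$ lie in $\Omega$, identity (1.2) holds. Equivalently,*

$$\sum_{j=1}^n c_j\,\tau(FA_j)=0. \tag{2.4}$$

*Proof.* For $P\in\mathcal V_q$ we have

$$\tau(FA_j)=\sum_\Lambda\ \sum_{y\in A_j\Lambda\setminus\{0\}}g_\Lambda(|Fy|)\,Fy\otimes Fy.$$

These sums are finite, so (2.3) gives (2.4). The identity involves finitely many points and therefore passes to pointwise limits. □

### 2.2 Balanced families of arbitrarily small radius

If $\mathcal L=E\mathbb Z^3$, conjugation by $E$ turns a balanced family for $\mathbb Z^3$ into one for $\mathcal L$, and multiplies the radius by at most $\|E\|\|E^{-1}\|$. It is thus enough to treat $\mathbb Z^3$.

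**Theorem 2.1** (Identities at small strain). *For every $q\geq1$ and $\epsilon>0$ there is a $q$-balanced family for $\mathbb Z^3$ of radius at most $\epsilon$, consisting of rational matrices of the form*

$$\begin{bmatrix}1+a_{11}&a_{12}&0\\0&1+a_{22}&0\\0&0&1\end{bmatrix}. \tag{2.5}$$

The idea is to find a large family of planar lattices whose indicator functions span a space of much smaller dimension. The pigeonhole principle then gives a dependent subfamily of nearly equal lattices.

For a finite set $\Pi$ of primes, a *$\Pi$-number* is a product of integer powers of primes in $\Pi$. A *$\Pi$-integer* is a $\Pi$-number that is an integer. Let $\mathbb Z_\Pi$ be the ring obtained from $\mathbb Z$ by inverting these primes. The first lemma takes care of the cosets.

**Lemma 2.2.** *Suppose that no prime in $\Pi$ divides $q$. Let $B_1,\dots,B_n\in GL_d(\mathbb Z_\Pi)$ be congruent modulo $q$. If $\sum_jc_j\mathbf 1_{B_j\mathbb Z^d}=0$, then $\sum_jc_j\mathbf 1_{B_j(a+q\mathbb Z^d)}=0$ for every $a\in\mathbb Z^d$.*

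*Proof.* Put $Y=B_1a+q\mathbb Z_\Pi^d$. The matrices $B_j$ have the same invertible reduction over $\mathbb Z_\Pi/q\mathbb Z_\Pi=\mathbb Z/q\mathbb Z$. Hence $B_j(a+q\mathbb Z^d)=B_j\mathbb Z^d\cap Y$. Multiply the given relation by $\mathbf 1_Y$. □

The second lemma is the main estimate. It counts over boxes with small boundary, a device due to Følner [13] that Tamari [14] used to produce linear relations in semigroup rings.

**Lemma 2.3** (Dimension estimate). *Let $\Pi$ be a finite set of primes with least element $p$, and put $\vartheta=\prod_{p'\in\Pi}(1-1/p')$. There are a $\Pi$-integer $R$ and a nonempty finite set $\mathcal B$ of matrices*

$$B=s\begin{bmatrix}m&b\\0&1\end{bmatrix},\qquad 1\le s<p,\quad R\le m<pR,\quad 0\le b<m, \tag{2.6}$$

*with $s$ a $\Pi$-number, $m$ a $\Pi$-integer and $b$ an integer, such that*

$$\dim\operatorname{span}\{\mathbf 1_{B\mathbb Z^2}:B\in\mathcal B\}\le25\,p\,\vartheta\,|\mathcal B|.$$

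*Proof.* **Step 1: the family.** Let $\sigma(h)$ be the number of divisors of $h$. The series $\sum\sigma(h)/h$ over $\Pi$-integers converges, with sum $\vartheta^{-2}$. Choose an integer $K\geq0$ such that its terms with $h>2^K$ sum to at most $\vartheta$.

Let $U_k$ be the set of $\Pi$-numbers in which every prime other than $p$ has exponent in $[-k,k]$. The exponent of $p$ is unrestricted, so every interval $[t,pt)$ with $t>0$ contains exactly

$$u_k=(2k+1)^{|\Pi|-1}$$

elements of $U_k$. Choose $k$ so large that $u_{k+K}\le2u_k$, and put $T=U_k\cap[1,p)$.

Next choose a $\Pi$-integer $R$ such that, for all $t\in T$ and all $\Pi$-integers $h\le2^K$, the number $Rt/h$ is an integer divisible by every prime in $\Pi$. Let $\mathcal B$ consist of the matrices (2.6) with $s\in T$, $m\in RT$ and $0\le b<m$. Then $|\mathcal B|\ge Ru_k^2$.

**Step 2: expansion of one indicator function.** Write $\operatorname{rad}(d)$ for the product of the primes dividing $d$, and $\varphi$ for Euler's function. Let $\lambda>0$, let $r$ be squarefree, and let $\operatorname{rad}(d)$ divide $r$. For $a\in(\mathbb Z/d\mathbb Z)^\times$ define

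$$f_a(\lambda x,\lambda y)=\exp(2\pi i\,a x\bar y/d)\quad\text{if }(x,y)\in\mathbb Z^2\text{ and }\gcd(y,r)=1,$$

and put $f_a=0$ elsewhere in $\mathbb R^2$. Here $\bar y$ is the inverse of $y$ modulo $d$. These functions span a space $V(\lambda,r,d)$ of dimension at most $\varphi(d)$.

The lattice $B\mathbb Z^2$ consists of the points $s(x,y)$ with $x,y\in\mathbb Z$ and $x\equiv by\pmod m$. Sort these points by $e=\gcd(y,m)$, which also divides $x$. This writes the lattice as the disjoint union, over $e\mid m$, of the sets

$$\{se(x,y):\ x,y\in\mathbb Z,\ \gcd(y,m/e)=1,\ x\bar y\equiv b\pmod{m/e}\}.$$

We detect the last congruence with the additive characters modulo $m/e$. Each has exact order $d=m/h$ for some $h$ with $e\mid h\mid m$. Therefore

$$\mathbf 1_{B\mathbb Z^2}\in\sum_{h\mid m}\ \sum_{e\mid h}V\big(se,\ \operatorname{rad}(m/e),\ m/h\big). \tag{2.7}$$

The right side does not depend on $b$.

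**Step 3: the count.** There are $u_k^2$ pairs $(s,m)$. The spaces in (2.7) with $h>2^K$ therefore have total dimension at most

$$u_k^2\,pR\sum_{h>2^K}\frac{\sigma(h)}h\le p\,\vartheta Ru_k^2.$$

Now let $h\le2^K$. By the choice of $R$, the integer $d=m/h$ is divisible by every prime in $\Pi$. Hence $\varphi(d)=\vartheta d$, and $\operatorname{rad}(m/e)$ is the product of all primes in $\Pi$. The space in (2.7) thus depends only on the pair $(\lambda,d)=(se,m/h)$.

All exponents of $h$ and $e$ are at most $K$, so $\lambda$ and $d/R$ belong to $U_{k+K}$. Let $\nu\geq0$ be the integer with $p^{-\nu}\le d/R<p^{1-\nu}$. Then $e\le h=m/d<p^{\nu+1}$, and so $1\le\lambda<p^{\nu+2}$. For each $\nu$ there are consequently at most $(\nu+2)u_{k+K}^2$ pairs $(\lambda,d)$. Their spaces have total dimension at most

$$\sum_{\nu\geq0}(\nu+2)\,u_{k+K}^2\,\vartheta Rp^{1-\nu}\le4p\,\vartheta Ru_k^2\sum_{\nu\geq0}\frac{\nu+2}{2^\nu}=24\,p\,\vartheta Ru_k^2.$$

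Adding the two bounds proves the lemma. □

*Proof of Theorem 2.1.* Let $p$ be the least prime not dividing $q$, and put

$$\delta=\tfrac14\min(\epsilon,1),\qquad Z=q^3\lceil p/\delta\rceil^3.$$

Let $\Pi$ consist of all primes up to some bound that do not divide $q$. The sum of the reciprocals of the primes diverges, so we can choose the bound such that $25p\vartheta Z<1$.

Take $\mathcal B\subset GL_2(\mathbb Z_\Pi)$ from Lemma 2.3. Divide $[0,p)^3$ into cubes of side at most $\delta$. Sort the matrices by their residue modulo $q$ and by the cube containing $(s,m/R,b/R)$. There are at most $Z$ classes, so one class has more than $25p\vartheta|\mathcal B|$ members.

The indicator functions of this class are linearly dependent. Since their values are $0$ and $1$, they satisfy a relation with integer coefficients. After discarding zero terms, we have

$$\sum_{j=1}^nc_j\mathbf 1_{B_j\mathbb Z^2}=0.$$

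By Lemma 2.2 the relation holds for each coset of $q\mathbb Z^2$. Apply $B_1^{-1}$ and take the product with a coset of $q\mathbb Z$. This shows that the matrices $A_j=\operatorname{diag}(B_1^{-1}B_j,1)$ are $q$-balanced. Finally,

$$B_1^{-1}B_j=\frac{s_j}{s_1}\begin{bmatrix}m_j/m_1&(b_j-b_1)/m_1\\0&1\end{bmatrix},$$

and each of $|s_j/s_1-1|$, $|m_j/m_1-1|$ and $|b_j-b_1|/m_1$ is at most $\delta$. Hence $\|A_j-I\|\le\delta+\sqrt2\,\delta(1+\delta)\le\epsilon$. □

The Euler product $\vartheta$ tends to zero slowly, so these families are very large. A different construction, which uses all three dimensions, is much more economical.

**Theorem 2.2** (Number of terms). *Let $n_q(\epsilon)$ be the least number of members of a $q$-balanced family for $\mathbb Z^3$ of radius at most $\epsilon$. There is a constant $c=c(q)$ such that, for $0<\epsilon\le1/100$,*

$$\frac1{4\epsilon}\le n_q(\epsilon)\le\epsilon^{-c\log\log(1/\epsilon)}.$$

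### 2.3 Virtual atoms are free of these identities

Call $F_1,\dots,F_n$ *separated* if $H^TC_jH=C_k$ with $H\in G_p$ occurs only when $j=k$ and $H=\pm I$.

**Lemma 2.4.** *There is $\epsilon_0>0$, depending only on $G_p$, with the following property. If $A_1,\dots,A_n$ are distinct and $\|A_j-I\|\le\epsilon_0$, then $FA_1,\dots,FA_n$ are separated for almost every $F$.*

*Proof.* The equation $(A_jH)^TC(A_jH)=A_k^TCA_k$ holds on a null set of $F$ unless it holds for all $C$. In that case $A_jH=\pm A_k$, so $H$ is within $2\epsilon_0$ of $\pm I$. For small $\epsilon_0$ this forces $H=\pm I$, and then $j=k$. □

**Theorem 2.3** (Interpolation by virtual atoms). *Let $F_1,\dots,F_n$ be separated, and let $\tau_1,\dots,\tau_n$ be symmetric matrices. For almost every choice of six weight vectors there is a function $\tilde g$ such that (2.2) satisfies $\tau(F_j)=\tau_j$ for all $j$. One may take $\tilde g$ smooth or a ReLU network. For the full cubic group, one weight vector suffices.*

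*Proof.* By separation, the quadratic forms $w\mapsto C_j[Hw]$ are distinct, apart from replacing $H$ by $-H$. For almost all weights, the lengths $|F_j\tilde w_i|$ are therefore distinct, apart from replacing $\tilde w_i$ by $-\tilde w_i$. The values of $\tilde g$ at these lengths can be prescribed freely. We can thus solve

$$\sum_i\tilde g(|F_j\tilde w_i|)\,\tilde w_i\otimes\tilde w_i=F_j^{-1}\tau_jF_j^{-T},\qquad j=1,\dots,n,$$

provided that the tensors $\tilde w_i\otimes\tilde w_i$ span the symmetric matrices. Six generic vectors have this property.

Under the cubic group, the symmetric matrices split into three inequivalent irreducible parts: scalar, traceless diagonal and off-diagonal. For almost every $w$, the tensor $w\otimes w$ has a nonzero component in each part, so its orbit spans. □

Together, Lemma 2.4 and Theorem 2.3 show that no nontrivial identity (1.2) of radius at most $\epsilon_0$ holds for all simplified DPK stresses. For smooth $\tilde g$, these stresses are frame-indifferent, $G_p$-symmetric and hyperelastic. They also satisfy the Cauchy relations at every strain, because the Hessian of the energy with respect to $C$ is a combination of the totally symmetric tensors $\tilde w_i^{\otimes4}$. Identity (2.4) is therefore not a consequence of those properties.

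**Theorem 2.4** (Approximation gap). *Let $\Omega$ be a nonempty open set of deformation gradients, and let $q\geq1$. There are $F_1,\dots,F_n\in\Omega$ and probabilities $\pi_1,\dots,\pi_n$ with the following property. For almost every single weight vector there is a ReLU network $\tilde g$ for which (2.2) satisfies $\|\tau(F)\|_*\le1$ for all $F$, while*

$$\sum_{j=1}^n\pi_j\,\|\tau(F_j)-\tau'(F_j)\|_*\geq1$$

*for the Kirchhoff stress $\tau'$ of every element of $\mathcal V_q$.*

In this mean absolute error, no pair potential on the lattice does better than the zero stress.

*Proof.* By Theorem 2.1 and Lemma 2.4, we can choose a $q$-balanced family and a matrix $F$ such that the $F_j=FA_j$ are separated and lie in $\Omega$. For almost every weight vector, lengths $|F_j\tilde w_i|$ with different $j$ are different.

At each distinct length $r_0=|F_j\tilde w_i|$, place a tent function of height $\operatorname{sgn}(c_j)/(Mr_0^2)$. Choose the supports disjoint and of half-width at most $r_0/2$, and let $\tilde g$ be the sum of the tents. Since $r^{-2}$ is decreasing and convex, $r^2|\tilde g(r)|\le1/M$ for all $r>0$. It follows that

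$$\|\tau(F')\|_*\le1\ \text{ for all }F',\qquad\operatorname{tr}\tau(F_j)=\operatorname{sgn}c_j.$$

By (2.4),

$$\sum_j|c_j|\,\|\tau(F_j)-\tau'(F_j)\|_*\geq\sum_jc_j\operatorname{tr}\big(\tau(F_j)-\tau'(F_j)\big)=\sum_j|c_j|.$$

Take $\pi_j=|c_j|/\sum_k|c_k|$. □

### 2.4 Which networks can be realized on the lattice

The network in Theorem 2.4 was designed to be hard to approximate. We now consider an arbitrary one. Group the virtual atoms by the lines $\ell$ that they span, and choose a unit vector $u_\ell$ on each line. Then

$$F^{-1}P(F)=\sum_\ell G_\ell(C[u_\ell])\,u_\ell\otimes u_\ell,\qquad G_\ell(s)=\sum_{\tilde w_i\in\ell}|\tilde w_i|^2\,\tilde g(|\tilde w_i|\sqrt s). \tag{2.8}$$

We call $G_\ell$ the *profile* on $\ell$. A line is a *lattice row* if it contains a nonzero point of $\mathcal L$. We call $F_0$ *generic* if $|F_0x|\ne|F_0y|$ for all $x,y\in\mathcal L$ with $x\ne\pm y$. Almost every $F_0$ is generic.

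**Theorem 2.5** (Realization on the lattice). *Let $F^{-1}P$ be a finite sum as in (2.8), with arbitrary continuous profiles, and fix $F_0$. Consider the following statements.*

*(a) On a neighborhood of $F_0$, the stress $P$ equals an element of $\mathcal V_1$.*

*(b) For some $q$, on a neighborhood of $F_0$, the stress $P$ is a pointwise limit of elements of $\mathcal V_q$.*

*(c) Whenever $\ell$ is not a lattice row, $G_\ell$ is a polynomial near $|F_0u_\ell|^2$.*

*Then (a) implies (b), and (b) implies (c). If $F_0$ is generic, all three are equivalent.*

*Proof.* The first implication is immediate. Assume (b), let $\ell$ be a line that is not a lattice row, and put $u=u_\ell$.

We first choose a basis $E$ of $\mathcal L$ adapted to $u$. Some ratio of two coordinates of $v=E^{-1}u$ is irrational. After permuting the basis, we have $v_2\neq0$ and $v_1/v_2\notin\mathbb Q$. If $v_3=0$, a unimodular change of basis replaces $v_3$ by $v_3+v_2$. So we may also assume $v_3\ne0$.

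Theorem 2.1 gives a $q$-balanced family $A_j=E\operatorname{diag}(D_j,1)E^{-1}$ with rational $2\times2$ blocks $D_j$. Suppose that $A_ju$ is parallel to $u$. The third coordinate shows that $A_ju=u$, so $(D_j-I)(v_1,v_2)^T=0$. Since $D_j$ is rational and $v_1/v_2$ is not, we get $D_j=I$, that is, $j=1$.

Take the radius so small that no $A_ju_{\ell'}$ with $\ell'\ne\ell$ is parallel to $u$, and that Lemma 2.1 applies to all $F$ near $F_0$. Multiply (2.4) by $F^{-1}$ on the left and $F^{-T}$ on the right, and take the trace. For all $C$ in a ball around $F_0^TF_0$, we obtain

$$c_1G_\ell(C[u])+\sum_{(j,\ell')\ne(1,\ell)}c_j\,|A_ju_{\ell'}|^2\,G_{\ell'}(C[A_ju_{\ell'}])=0. \tag{2.9}$$

We remove the sum by the usual differentiation argument for ridge functions [15]. For each vector $z=A_ju_{\ell'}$ in it, choose $y$ with $y\cdot z=0$ and $y\cdot u=1$. Differentiation with respect to $C$ in the direction $y\otimes y$, in the sense of distributions, annihilates every function of $C[z]$. On a function of $C[u]$ it acts as the ordinary derivative. Applying all these derivatives to (2.9) shows that some derivative of $G_\ell$ vanishes near $|F_0u|^2$. This proves (c).

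Now assume (c), with $F_0$ generic. A homogeneous polynomial that vanishes on $\mathcal L$ is zero. Hence $u^{\otimes(2k+2)}$ is a finite linear combination of tensors $x^{\otimes(2k+2)}$ with $x\in\mathcal L$. Contracting $k$ times with $C$ expresses $C[u]^k\,u\otimes u$ as a combination of the terms $C[x]^k\,x\otimes x$. The terms of (2.8) on lattice rows can be written with lattice vectors directly. Near $F_0$ we therefore have

$$F^{-1}P(F)=\sum_{x\in X}f_x(|Fx|)\,x\otimes x,$$

where the $f_x$ are continuous and $X\subset\mathcal L\setminus\{0\}$ is finite and contains no opposite pair.

The lengths $|F_0y|$, $y\in\mathcal L$, form a discrete set, and each determines $y$ up to sign. Choose a continuous, compactly supported $g$ that equals $f_x/2$ near $|F_0x|$ for each $x\in X$ and vanishes near all other lengths. For $F$ near $F_0$, only the vectors $\pm x$ with $x\in X$ contribute to (2.1) with this $g$. The sum is then $P(F)$, which proves (a). □

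**Remark 2.1.** If $\tilde g$ is smooth, we may replace each profile by a Taylor polynomial, and then (c) holds. At a generic $F_0$, a lattice pair potential can thus match the derivatives of the network up to any finite order. No relation among finitely many elastic constants at $F_0$ detects the gap between the two models.

**Corollary 2.1** (ReLU networks). *For almost every choice of weights, the following holds for every ReLU network $\tilde g$ and every $q$. If (2.2) is a pointwise limit of elements of $\mathcal V_q$ on a connected open set $\Omega$, then $P(F)=FS_0$ on $\Omega$ for a constant matrix $S_0$. In particular, if $\Omega$ contains a stress-free state, then $P=0$ on $\Omega$.*

*Proof.* For almost all weights, no virtual atom lies on a lattice row, and atoms on the same line are equal or opposite. Each profile is then a positive multiple of $\tilde g(|\tilde w_i|\sqrt s)$, so it is piecewise of the form $\alpha+\beta\sqrt s$. Such a continuous function is polynomial on an interval only if it is constant there. By Theorem 2.5, $F^{-1}P$ is locally constant on $\Omega$. □

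## 3 Examples

### 3.1 $\alpha$-Fe and NiAl

Both crystals studied in [1] have the full cubic point group. With half the cell edge as unit of length, their sites are the points of $\mathbb Z^3$ whose coordinates are all even or all odd. In NiAl, the even difference vectors join like atoms and the odd ones join unlike atoms. Pair models of either crystal therefore lie in $\mathcal V_2$, with $\mathcal L=\mathbb Z^3$.

The training deformations in [1] are the matrices (2.5) with $a_{22}=0$. Releasing this one entry is enough to expose the gap.

**Proposition 3.1.** *(i) For these crystals, the points $F_j$ in Theorem 2.4 can be chosen of the form (2.5) and arbitrarily close to $I$.*

*(ii) No balanced family for $\mathbb Z^3$ of radius at most $1/4$ consists of matrices (2.5) with $a_{22}=0$.*

*Proof.* (i) Choose $F$ of the form (2.5), close to $I$, with $C_{11}>C_{22}>1$ and $C_{12}>0$. If the family of Theorem 2.1 has small enough radius, all $F_j=FA_j$ have the same form and satisfy the same inequalities.

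Suppose that $H^TC_jH=C_k$ for a signed permutation matrix $H$. The order of the diagonal entries forces $H$ to be diagonal, and the sign of the $(1,2)$ entry then gives $C_j=C_k$. Uniqueness of the Cholesky factor gives $j=k$. This is the only part of separation used in the proof of Theorem 2.4.

(ii) Sum (2.3) over the cosets and restrict to the plane $x_3=0$. We get a relation among the lattices $L_j$ spanned by $(t_j,0)$ and $(b_j,1)$, where $t_j\geq3/4$ and $|b_j|\le1/4$. Poisson summation gives $\sum_jc_jt_j^{-1}\mathbf 1_{L_j^*}=0$, where

$$L_j^*=\{(k/t_j,\ l-kb_j/t_j):k,l\in\mathbb Z\}.$$

Let $t=\max_jt_j$. The line with first coordinate $1/t$ meets only those $L_j^*$ with $t_j=t$, and it meets them in the disjoint sets $\{1/t\}\times(-b_j/t+\mathbb Z)$. Their coefficients must vanish, a contradiction. □

The target data in [1] come from embedded-atom potentials, which are not pair potentials. Proposition 3.1 compares two models for fitting such data. It does not assert that the data obey (2.4).

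### 3.2 Flat tori

A single flat two-torus is determined by its Laplace spectrum [16]. In the isospectral unions obtained from (1.3), the areas of the components are in the ratios $1:p:p^2$ [11, 12]. Theorem 2.1 removes the need for components of different sizes or shapes beyond any given tolerance.

**Corollary 3.1.** *For every flat two-torus $\mathbb T$ and every $\epsilon>0$, there are two isospectral finite disjoint unions of flat tori such that every component is $(1+\epsilon)$-bi-Lipschitz to $\mathbb T$, and no component of one union is isometric to a component of the other.*

*Proof.* Perturb $\mathbb T$ so that its dual lattice $F\mathbb Z^2$ has no linear isometries other than $\pm I$. Let $D_j$ be the planar blocks of a family from Theorem 2.1 with small radius. Take $|c_j|$ copies of the torus with dual lattice $FD_j\mathbb Z^2$, and assign them to the first or second union according to the sign of $c_j$. By (2.3), the two unions have the same dual vectors with multiplicity, and hence the same spectrum.

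The group $GL_2(\mathbb Z)$ acts properly discontinuously on positive definite forms. For small radius, an isometry between the $j$-th and $k$-th tori therefore forces $D_j^TCD_j=D_k^TCD_k$. Then $D_jD_k^{-1}$ is triangular with positive diagonal and preserves a positive definite form. It is thus the identity, and $j=k$. □

## 4 Conclusions

Restricting to small strains reduces the symmetry of a crystal to its point group, but it does not remove all other traces of the lattice. For pair potentials on a crystal with rational atomic coordinates, exact finite identities remain in every open set of homogeneous deformations. Virtual atoms are free of them. The simplified DPK is therefore more than a compressed pair virial sum: even locally, it represents stresses that no lattice pair potential can approach.

The identities are long, and we have not estimated the size of the gap for the particular networks trained in [1]. We also leave open whether $n_q(\epsilon)$ grows polynomially, and whether three-body potentials obey identities of the form (1.2) at arbitrarily small strain.

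## Appendix

We use two classical facts. Every lattice in $\mathbb R^3$ has a basis for which the product of the lengths is at most an absolute constant times the covolume (Hermite; see [17]). The $\omega$-th prime is $O(\omega\log\omega)$ (Chebyshev; see [18]). Step 2 below is an averaging argument of Minkowski-Hlawka type [17]. The letter $c$ denotes constants that depend only on $q$.

*Proof of Theorem 2.2.* **Lower bound.** Summing (2.3) over the cosets gives $\sum_jc_j\mathbf 1_{A_j\mathbb Z^3}=0$. Put $\rho=\lfloor1/(4\epsilon)\rfloor$, and let $x\in\mathbb Z^3$ satisfy $|x|_\infty\le\rho$. Since $A_1=I$ and $c_1\ne0$, we have $x=A_jy$ for some $j\ne1$ and $y\in\mathbb Z^3$. Then

$$|x-y|\le\epsilon|y|\le\frac{\epsilon|x|}{1-\epsilon}<1,$$

so $y=x$ and $x\in\ker(A_j-I)$. Thus $n-1$ proper subspaces cover all $(2\rho+1)^3$ such points. Each subspace contains at most $(2\rho+1)^2$ of them, so $n-1\geq2\rho+1\geq1/(4\epsilon)$.

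**Upper bound, Step 1: many lattices in a small span.** Let $\Pi$ consist of the first $\omega\geq2$ primes not dividing $q$, and let $Q$ be their product. Then $\log Q\le c\,\omega\log\omega$. For each $p\in\Pi$ choose a line or a plane $V_p\subset\mathbb F_p^3$, and put

$$L=\{y\in\mathbb Z^3:\ y\bmod p\in V_p\text{ for all }p\in\Pi\}.$$

With $\Theta=\prod_{p\in\Pi}(p^2+p+1)$, this gives $2^\omega\Theta$ distinct lattices. The value $\mathbf 1_L(y)$ depends only on the subspaces spanned by $y$ modulo each $p$, and each such subspace is zero or a line. The indicator functions therefore span a space of dimension at most

$$\prod_{p\in\Pi}(p^2+p+2)\le\Theta\prod_p(1+p^{-2})\le2\Theta. \tag{A.1}$$

**Step 2: half of the lattices have good bases.** Fix the dimensions of the $V_p$, and choose these subspaces independently and uniformly. Let $i_p\in\{p,p^2\}$ be the index of $V_p$, and let $X^3=\prod_pi_p$ be the covolume of $L$. A nonzero vector of $\mathbb F_p^3$ lies in $V_p$ with probability at most $1/i_p$.

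Sort the nonzero vectors $y\in\mathbb Z^3$ with $|y|_\infty\le X/(4\omega)$ by $e=\gcd(y_1,y_2,y_3,Q)$. There are at most $27(X/(4\omega e))^3$ of them for each $e$. The expected number that lie in $L$ is at most

$$\sum_{e\mid Q}27\Big(\frac X{4\omega e}\Big)^3X^{-3}\prod_{p\mid e}i_p=\frac{27}{64\omega^3}\prod_{p\in\Pi}\Big(1+\frac{i_p}{p^3}\Big)\le\frac{27(\omega+1)}{64\omega^3}\le\frac12.$$

Hence at least $2^{\omega-1}\Theta$ of our lattices contain no nonzero vector shorter than $X/(4\omega)$. By Hermite's bound, each of these has a basis matrix $B$ with $\det B=X^3$ and $\|B\|\le c\,\omega^2X$. The adjugate formula gives $\|B^{-1}\|\le c\,\omega^4/X$. Moreover $B\in GL_3(\mathbb Z_\Pi)$.

**Step 3: pigeonhole.** Put $\nu=\lfloor\log_2X\rfloor$, which takes at most $c\,\omega^2$ values. Sort the bases by $\nu$, by their residue modulo $q$, and by the cube containing $2^{-\nu}B$ in a grid of side $\epsilon/(c\,\omega^4)$ in $\mathbb R^9$. Two bases in the same class satisfy $\|B_1^{-1}B_j-I\|\le\epsilon$. The number of classes is at most $c\,\omega^{56}\epsilon^{-9}$.

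Take $\omega=\lceil c'\log(1/\epsilon)\rceil$, with $c'=c'(q)$ so large that $2^{\omega-1}>2c\,\omega^{56}\epsilon^{-9}$. Some class then contains $2\Theta+1$ lattices. By (A.1), their indicator functions satisfy a nontrivial integer relation. Discard the zero terms, apply Lemma 2.2, and put $A_j=B_1^{-1}B_j$. This gives a $q$-balanced family of radius at most $\epsilon$ with

$$n\le2\Theta+1\le2Q^3+1\le\exp\big(c\log(1/\epsilon)\log\log(1/\epsilon)\big).\qquad\square$$
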